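\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Entropic CLT\\ for Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardone, Dytso and Rush proved that the relative entropy between a central order statistic of $n$ samples and its Gaussian approximation is $O(1/\sqrt{n})$. This paper gives a short proof of their theorem, based on Taylor's formula, Markov's inequality and the bound $\log t\le t-1$. The two densities are compared before they are normalized, so no entropy, moment or factorial has to be evaluated. Under the same assumptions, the proof yields the rate $O(1/n)$, which cannot be improved in general.
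\end{abstract}

\section{Introduction}
Let $X_{(1)}\le\dots\le X_{(n)}$ be the sorted values of $n$ independent copies of a random variable $X$ with cumulative distribution function $F$ and probability density function (pdf) $f$. Given $p\in(0,1)$, the \emph{central} order statistic $X_{(k)}$ with $k\approx np$ is the usual estimate of the $p$-th quantile of $X$, and it is nearly Gaussian when $n$ is large.

Cardone, Dytso and Rush~\cite[Thm.~1]{CDR} showed that this central limit theorem (CLT) holds in relative entropy, at the rate $O(1/\sqrt n)$. Our purpose is to give a short and elementary proof of their result.

\subsection{Prior Work}
The proof in~\cite{CDR} passes to uniform order statistics and writes the relative entropy as a sum of three terms, which are estimated through seven lemmas. These require the exact entropy of a Beta distribution and its asymptotic expansion, fourth moments of order statistics, sub-Gaussian concentration of Beta variables, and Stirling bounds on norms of Beta densities. A journal version appeared as~\cite{CDRj}. We have not consulted its text, and all our comparisons are with~\cite{CDR}.

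Our argument is an instance of Laplace's method, and its ingredients have earlier sources. Factoring the pdf of $X_{(k)}$ and expanding it around the quantile is the textbook route to the classical CLT~\cite[Sec.~28.5]{Cramer}; see~\cite[Ch.~4]{Reiss} for refinements. Laplace approximations in relative entropy have been studied for Bayesian posteriors~\cite{Clarke,Dehaene,Spokoiny}. The integral that we estimate is the $I$-divergence of two unnormalized densities~\cite{Csiszar}.

For the sample mean, the entropic CLT is due in its general form to Barron~\cite{Barron}. In that setting, Bobkov, Chistyakov and G\"otze~\cite[Lemma~2.2]{BCG} bound the relative entropy by a quadratic term on a central interval plus tail terms, a device that Barnes and Dytso~\cite{BD} apply to maximum likelihood estimators. We split our integral in the same spirit. Finally, our use of Markov's inequality in the tails is the idea behind~\cite[Lemmas~4 and~8]{CDR}.

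\subsection{Contributions and Outline}
In Section~\ref{sec:main} we state the theorem, with the rate improved to $O(1/n)$, and reduce it to bounding a single integral. This reduction is the source of the simplification. It leaves a normalizing constant for which a crude bound is enough, and an integrand that is quadratic in the Taylor error. In Section~\ref{sec:anc} we bound the integrand pointwise, near the quantile and away from it, which completes the proof. No result from the works cited above is used. In Section~\ref{sec:disc} we show that the rate is sharp and determine which global assumptions are necessary.

\subsection{Notation}
Logarithms are natural, $0\log 0=0$, and $\log^+t=\max\{\log t,0\}$. Integrals are over $\mathbb{R}$ unless a domain is shown, and $\|f\|_m$ is the $L_m$-norm. For random variables $W$ and $Z$ with pdfs $f_W$ and $f_Z$, we write $D(W\|Z)=\int f_W\log(f_W/f_Z)$.

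We fix $p\in(0,1)$ and put $q=1-p$. The rank $k=k_n\in\{1,\dots,n\}$ is any sequence with
\begin{equation}\label{eq:rank}
k=np+O(1),
\end{equation}
which covers $k=np$ and every way of rounding it. The pdf of $X_{(k)}$ is
\begin{equation}\label{eq:pdf}
g=k\binom{n}{k}F^{k-1}(1-F)^{n-k}f.
\end{equation}
Constants, including those implied by $O(\cdot)$, never depend on $n$ or $x$.

\section{Main Result}\label{sec:main}
Let $\mu=F^{-1}(p)=\inf\{x:F(x)\ge p\}$. The classical CLT approximates $X_{(k)}$ by
\begin{equation*}
G_{n,p}\sim\mathcal{N}\left(\mu,\ \frac{pq}{nf(\mu)^2}\right).
\end{equation*}

\begin{thm}\label{thm:main}
Suppose that
\begin{enumerate}
\item $\|f\|_m<\infty$ for some $m\in[2,\infty]$;
\item $f(\mu)>0$ and $f'(\mu)$ exists; and
\item $\E[|X|^r]<\infty$ for some $r>0$.
\end{enumerate}
Then
\[
D(X_{(k)}\|G_{n,p})=O(1/n).
\]
\end{thm}

Conditions 1) and 3) are those of~\cite[Thm.~1]{CDR}. Condition 2) is weaker than its counterpart there, which also asks that $f'(F^{-1}(t))$ be continuous at $t=p$. Thus Theorem~\ref{thm:main} contains that result.

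\begin{IEEEproof}
Replacing $X$ by $(X-\mu)f(\mu)/\sqrt{pq}$ changes neither the assumptions nor the relative entropy. We may therefore take
\begin{equation}\label{eq:norm}
\mu=0,\qquad F(0)=p,\qquad f(0)=\sqrt{pq},
\end{equation}
so that $G_{n,p}\sim\mathcal{N}(0,1/n)$. The pdfs of $X_{(k)}$ and $G_{n,p}$ are then proportional to
\begin{align}
a(x)&=\left(\frac{F(x)}{p}\right)^{k-1}\left(\frac{1-F(x)}{q}\right)^{n-k}\frac{f(x)}{f(0)},\label{eq:a}\\
b(x)&=\eu^{-nx^2/2},\notag
\end{align}
which are scaled so that $a(0)=b(0)=1$. Put $A=\int a$, $B=\int b$, and
\begin{equation*}
\psi=a\log\frac{a}{b}-a+b\ \ge 0.
\end{equation*}
The bound $\log t\le t-1$ at $t=B/A$ gives
\begin{equation}\label{eq:key}
D(X_{(k)}\|G_{n,p})=\frac1A\int a\log\frac ab+\log\frac BA\le\frac1A\int\psi .
\end{equation}
By Lemma~\ref{lem:center} below, $1/A=O(\sqrt n)$, and the integral of $\psi$ over a fixed interval $[-\delta,\delta]$ is $O(n^{-3/2})$. By Lemma~\ref{lem:tail}, the rest of the integral is exponentially small. Hence the right side of~\eqref{eq:key} is $O(1/n)$.
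\end{IEEEproof}

\section{Ancillary Results}\label{sec:anc}
We keep the normalization~\eqref{eq:norm}. Both lemmas come from comparing $a$ with a power of the function
\begin{equation*}
\rho(x)=\left(\frac{F(x)}{p}\right)^{p}\left(\frac{1-F(x)}{q}\right)^{q},
\end{equation*}
which does not depend on $n$.

\subsection{Bound Near the Quantile}
\begin{lem}\label{lem:center}
Under condition 2), there is a $\delta>0$ such that $\int_{|x|\le\delta}\psi=O(n^{-3/2})$. Moreover, $1/A=O(\sqrt n)$.
\end{lem}

\begin{IEEEproof}
As $x\to0$, condition 2) gives $f(x)=f(0)+O(|x|)$, and so $u:=F(x)-p=\sqrt{pq}\,x+O(x^2)$. By Taylor's formula,
\begin{align*}
\log\rho(x)&=p\log\left(1+\frac up\right)+q\log\left(1-\frac uq\right)\\
&=-\frac{u^2}{2pq}+O(|u|^3)=-\frac{x^2}{2}+O(|x|^3).
\end{align*}
The three ratios in~\eqref{eq:a} are each $1+O(|x|)$, and by~\eqref{eq:rank} their exponents in $a/\rho^n$ are bounded. Hence $\log a=n\log\rho+O(|x|)$. Writing $L=\log(a/b)$, we obtain constants $C,\delta>0$ such that, for $|x|\le\delta$,
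\begin{equation}\label{eq:L}
|L|\le C(|x|+n|x|^3)\le\frac{1+nx^2}{4}.
\end{equation}
Here the second inequality is arranged by decreasing $\delta$ until $C\delta\le1/4$.

Since $a=b\eu^L$, the two bounds in~\eqref{eq:L} give, for $|x|\le\delta$,
\begin{align*}
\psi&=b\int_0^Lt\eu^t\,\mathrm{d}t\le bL^2\eu^{|L|}\\
&\le C^2\eu^{1/4}\,x^2(1+nx^2)^2\,\eu^{-nx^2/4}.
\end{align*}
The substitution $y=\sqrt n\,x$ shows that the integral of the last expression over $\mathbb{R}$ is a constant times $n^{-3/2}$.

Finally, if $|x|\le1/\sqrt n\le\delta$, then $b\ge\eu^{-1/2}$ and $L\ge-1/2$, so $a\ge1/\eu$. Thus $A\ge2/(\eu\sqrt n)$ for large $n$.
\end{IEEEproof}

\subsection{Bound Away from the Quantile}
\begin{lem}\label{lem:tail}
Under conditions 1)--3), for each $\delta>0$ there is a $c>0$ such that $\int_{|x|>\delta}\psi=O(\eu^{-cn})$.
\end{lem}

\begin{IEEEproof}
The function $t^p(1-t)^q$ is strictly increasing on $[0,p]$ and strictly decreasing on $[p,1]$. Also, $F(-\delta)<p<F(\delta)$ by condition 2). Hence there is a $\theta\in(0,1)$ such that $\rho(x)\le\theta$ for $|x|>\delta$.

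Fix $s>0$. By~\eqref{eq:rank}, for a large enough constant $M$, the bounded sequences $\alpha=k-1-(n-M)p$ and $\beta=n-k-(n-M)q$ are both at least $s$. Put $w=F(1-F)$. For $n>M$ and $|x|>\delta$,
\begin{equation}\label{eq:tail}
a=\rho^{n-M}\,\frac{F^\alpha(1-F)^\beta f}{p^\alpha q^\beta f(0)}\le C_s\,\theta^nw^sf
\end{equation}
with a constant $C_s$. By Markov's inequality,
\[
w(x)\le\PP(|X|\ge|x|)\le\E[|X|^r]/|x|^r,
\]
so $(1+x^2)w^{2/r}$ is bounded. Taking $s=2/r$ in~\eqref{eq:tail}, we get $(1+x^2)a\le C'\theta^nf$ with a constant $C'$. Since $a\log a\le a^2$, it follows that, for $|x|>\delta$,
\begin{align}
\psi&\le a\log a+\frac n2x^2a+b\label{eq:three}\\
&\le(C'\theta^nf)^2+nC'\theta^nf+\eu^{-(n-1)\delta^2/2}\,\eu^{-x^2/2}.\notag
\end{align}
Condition 1) makes $f^2$ integrable, because $f^2\le f+f^m$ if $m<\infty$, and $f^2\le\|f\|_\infty f$ almost everywhere if $m=\infty$. Each of the last three terms is therefore a fixed integrable function times an exponentially small factor.
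\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:disc}
The proof of Theorem~\ref{thm:main} is now complete. We end by examining its rate and its assumptions. For this we use the Donsker--Varadhan inequality, a standard consequence of Jensen's inequality: if $T(W)$ is bounded below, then
\begin{equation}\label{eq:DV}
\E[T(W)]\le D(W\|Z)+\log\E\big[\eu^{T(Z)}\big].
\end{equation}

The rate $1/n$ cannot be improved in general. Let $X$ be uniform on $(0,1)$ and let $k=\lfloor np\rfloor\ge1$. The bias of $X_{(k)}$ is $\Delta=\frac{k}{n+1}-p\le-\frac{p}{n+1}$. Applying~\eqref{eq:DV} with $T(x)=n\Delta(x-p)/(pq)$ gives
\[
D(X_{(k)}\|G_{n,p})\ge\frac{n\Delta^2}{2pq}\ge\frac{pn}{2q(n+1)^2}.
\]

The authors of~\cite[Sec.~IV]{CDR} suspected that some form of condition 3) is necessary, and proposed relaxing condition 1). The next result, proved in the Appendix, addresses both points. It parallels Barron's theorem for sums~\cite{Barron}, in which finiteness for one $n$ already implies convergence.

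\begin{prop}\label{prop:iff}
Under condition 2), the following are equivalent:
\begin{enumerate}
\item[(i)] $D(X_{(k)}\|G_{n,p})=O(1/n)$;
\item[(ii)] $D(X_{(k)}\|G_{n,p})<\infty$ for at least one $n$;
\item[(iii)] condition 3) holds and, for some $s>0$,
\begin{equation}\label{eq:LlogL}
\int\big(F(1-F)\big)^sf\log^+f<\infty .
\end{equation}
\end{enumerate}
\end{prop}

Thus condition 3) is necessary as it stands, and~\eqref{eq:LlogL} is the exact replacement for condition 1). For instance, the pdf $f(x)=1/(x\log^2x)$ on $(0,1/\eu)$, considered in~\cite{CDR}, violates condition 1). It satisfies $\log^+f\le1/F$, so~\eqref{eq:LlogL} holds with $s=1$.

\appendix[Proof of Proposition~\ref{prop:iff}]
All three statements are unchanged by the affine map leading to~\eqref{eq:norm}, so we assume that normalization and again write $w=F(1-F)$. Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Fix an $n$ for which the relative entropy is finite. Inequality~\eqref{eq:DV} with $T(x)=nx^2/4$ shows that $\E[X_{(k)}^2]<\infty$. If all $n$ samples exceed $t>0$ in absolute value, then so does $X_{(k)}$. Hence
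\[
\PP(|X|>t)^n\le\PP(|X_{(k)}|>t)\le\E[X_{(k)}^2]/t^2,
\]
and condition 3) holds for $0<r<2/n$.

Let $\phi$ be the pdf of $G_{n,p}$. Since $g\log(g/\phi)\ge-\phi$, the function $g\log^+(g/\phi)$ is integrable. As $\phi$ is bounded, $g\log^+g$ is integrable too. By~\eqref{eq:pdf} we have $w^nf\le g$, and therefore
\begin{align*}
w^nf\log^+f&\le w^nf\log^+(w^nf)-fw^n\log(w^n)\\
&\le g\log^+g+f .
\end{align*}
This proves~\eqref{eq:LlogL} with $s=n$.

\emph{(iii) implies (i).} The proof of Theorem~\ref{thm:main} used condition 1) only to bound the term $a\log a$ in~\eqref{eq:three}. Apply~\eqref{eq:tail} with the $s$ of~\eqref{eq:LlogL}. For large $n$ and $|x|>\delta$, it gives $a\le f$, and then
\[
a\log a\le a\log^+f\le C_s\,\theta^nw^sf\log^+f .
\]
The integral of the right side is $O(\theta^n)$ by~\eqref{eq:LlogL}, and the rest of the proof is unchanged.

\begin{thebibliography}{11}

\bibitem{CDR}
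M.~Cardone, A.~Dytso, and C.~Rush, ``Entropic CLT for order statistics,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, arXiv:2205.04621.

\bibitem{CDRj}
M.~Cardone, A.~Dytso, and C.~Rush, ``Entropic central limit theorem for order statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~4, pp.~2193--2205, 2023.

\bibitem{Cramer}
H.~Cram\'er, \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

\bibitem{Reiss}
R.-D.~Reiss, \emph{Approximate Distributions of Order Statistics}. Springer, 1989.

\bibitem{Clarke}
B.~S.~Clarke, ``Asymptotic normality of the posterior in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, pp.~165--176, 1999.

\bibitem{Dehaene}
G.~P.~Dehaene, ``A deterministic and computable Bernstein--von Mises theorem,'' arXiv:1904.02505, 2019.

\bibitem{Spokoiny}
V.~Spokoiny, ``Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation,'' arXiv:2204.11038, 2022.

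\bibitem{Csiszar}
I.~Csisz\'ar, ``Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems,'' \emph{Ann. Statist.}, vol.~19, no.~4, pp.~2032--2066, 1991.

\bibitem{Barron}
A.~R.~Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, no.~1, pp.~336--342, 1986.

\bibitem{BCG}
S.~G.~Bobkov, G.~P.~Chistyakov, and F.~G\"otze, ``Berry--Esseen bounds in the entropic central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~159, pp.~435--478, 2014.

\bibitem{BD}
L.~P.~Barnes and A.~Dytso, ``Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator,'' arXiv:2605.07107, 2026.

\end{thebibliography}
\end{document}
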